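# Comply or Explain: An Audit Standard that Makes Collusion NEXP-Complete in Strategic Argumentation over a Known Universe

Claude

*Autonomous unpublished manuscript*

## Abstract

When the players of a strategic argumentation game agree in advance who will win, the loser must still pass an audit. Maher (2020) required her moves to be minimal, and asked whether this standard can be strengthened and what that would do to resistance to collusion. We address both questions for an audit of the proponent. If nothing is known about her opponent's arguments then, for acceptance under the grounded semantics, every stronger standard harms honest players. If his arguments are an unknown subset of a known universe, there is a stronger standard that costs her no chance of winning: play a default move, or show that some belief about the opponent favours the move played. Under the grounded and stable semantics this standard leaves the cost of compliant play unchanged, but makes disguising collusion NEXP-complete. It can be audited by questioning two isolated copies of the player, and no standard with such an audit makes collusion harder. NEXP-hardness also holds under every harmless strengthening of minimality that cannot be strengthened further.

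## 1 Introduction

In strategic argumentation a proponent $P$ and an opponent $O$ alternately disclose private arguments, each trying to settle the status of one argument (Governatori et al., 2014; Governatori et al., 2021). The players may be software agents acting for clients, and an agent can betray her client by losing on purpose. Following Bartholdi et al. (1989), Maher (2016) calls the game *resistant to collusion* if arranging such a loss is computationally harder than playing normally.

Maher (2020) added an audit, which checks that every move is minimal. Under the grounded semantics, normal play is then in $\Delta^p_2$, while collusion is $\Sigma^p_2$-complete. He insisted that a standard must never force a player to give up chances of winning. He left open whether minimality can be strengthened, for instance by forbidding self-inflicted injury, and how that would affect resistance. The next example shows what a stronger standard has to distinguish.

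**Example 1.** $P$ holds $A, C_1, C_2, C_3, E_1, E_2$ and wants $A$ accepted. She knows that $O$ holds some subset of $\{B, D_1, D_2\}$. Each of these three attacks $A$. Every $C_i$ attacks $B$, and $E_i$ attacks $D_i$. In addition, $C_1$ attacks $E_1$, $C_2$ attacks $E_2$, and $C_3$ attacks both.

After $A$ and $B$ are played, $P$ has three minimal moves, and each injures one of her own arguments. Playing $C_1$ wins unless $O$ holds $D_1$. Playing $C_2$ wins unless he holds $D_2$. Playing $C_3$ wins only if he holds neither.

Suppose that $O$ holds $\{B, D_2\}$. A corrupt $P$ can lose with $C_2$ or with $C_3$. For $C_2$ she has an explanation: she feared $D_1$. For $C_3$ she has none, because no belief about $O$ makes it better than $C_1$.

We turn this distinction into a standard, named after a rule of corporate governance. Under *comply or explain*, a player either makes a default minimal move, or makes another minimal move and shows that some belief favours it over the default. Like the example, the standard assumes that $O$'s arguments come from a known universe. Some assumption of this kind is necessary: without one, minimality cannot be strengthened for grounded acceptance (Theorem 5).

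With a known universe, and with $P$ as the audited player, we prove the following for the grounded and stable semantics.

- Comply or explain costs an honest player no chance of winning, and default play is no harder than minimal play (Theorem 6).
- Collusion under this standard is NEXP-complete (Theorem 7). It is therefore intractable without any complexity-theoretic assumption.
- Hardness persists under all the strongest harmless standards (Theorem 10). Deciding whether *any* harmless standard can prevent $P$ from losing is coNEXP-complete (Theorem 11).
- NEXP is the most that an audit by interrogation can achieve (Theorem 12).

The lower bounds come from one gap theorem (Theorem 8). It is NEXP-hard to tell a move that is useless under every belief from a move that, under some belief, wins with certainty while the only alternative almost certainly loses.

The collusion problems of Maher (2016; 2020) all lie in PSPACE, so their intractability rests on unproved assumptions. Among other related work, Rahwan et al. (2009) characterize when agents have no incentive to hide arguments in a one-shot mechanism, and Rienstra et al. (2013) use beliefs about an opponent's arguments to choose moves. Ganzfried (2025) studies dominated actions, and Li et al. (2024) study optimal play with public actions, both in explicitly given game trees. Our evaluation of strategies hand by hand, against a fully informed opponent, follows the best defence model of Frank and Basin (1998).

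## 2 Background

### 2.1 Abstract Argumentation

An *argumentation framework* is a finite set of arguments with an attack relation $\gg$ (Dung, 1995). A set $E$ *defends* an argument if it attacks all attackers of that argument. The *grounded extension* is the least set containing every argument that it defends. A *stable extension* is a set that attacks exactly the arguments outside it.

A framework is *well-founded* if $\gg$ has no cycle. The grounded extension is then the only stable extension, and it accepts an argument exactly when it accepts none of its attackers.

$P$'s aim concerns a *focal* argument $a$. Unless stated otherwise, we allow either semantics and any of the seven aims in (Maher, 2020): existential, universal, unrejected, uncontested, plurality, majority and supermajority. We need only two facts about these aims. Each can be decided in exponential time. On a well-founded framework, each holds exactly when $a$ is in the grounded extension.

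### 2.2 Computational Complexity

"Exponential" means $2^{\ell^{O(1)}}$, where $\ell$ is the input size. NEXP is nondeterministic exponential time, and it contains PSPACE. By the time hierarchy theorems, $\mathrm{NP}\neq\mathrm{NEXP}$, and for each NEXP-hard problem there is $c>0$ such that no deterministic algorithm solves it in time $O(2^{\ell^c})$.

We use the following form of the theorem MIP = NEXP of Babai et al. (1991).

**Theorem 2 (Feige and Lovász, 1992).** *Every $L\in\mathrm{NEXP}$ has a polynomial-time verifier of the following kind. From an input $x$ of length $n$ and a random string $\rho$, it computes questions $q_1,q_2\in\{0,1\}^m$ for two provers. It then accepts or rejects their answers $b_1,b_2\in\{0,1\}^s$.*

- *If $x\in L$, there is a function $f$ such that $(f(q_1),f(q_2))$ is accepted for every $\rho$.*
- *If $x\notin L$, then for every $f$ these answers are accepted with probability at most $4^{-n}$.*

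Here each question is tagged with the number of its prover. Thus $q_1\ne q_2$, and one function describes both provers. The particular exponentially small error $4^{-n}$ is obtained by padding the input.

## 3 Strategic Argumentation

A *game* $(\mathcal A_{Com},\mathcal A_P,U,\gg)$ has three disjoint sets of arguments: the initial common pool, $P$'s arguments, and the *universe* of arguments that $O$ might hold. $P$ and the auditor know the game. $O$ holds a *hand* $\mathcal A_O\subseteq U$, which an honest $P$ does not know. Every subset of $U$ is a possible hand. The universe is our only addition to Maher's model.

The players alternate, starting with $P$. A move adds a set of the mover's unplayed arguments to the pool. A move of $P$ is *legal* if her aim holds afterwards, and a move of $O$ is legal if her aim then fails. A player must move if possible, and otherwise loses. A legal move is *minimal* if no proper subset of it is legal.

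The *Desired Outcome* problem, $DO$, asks whether a given set of $P$'s arguments contains a legal move for a given pool. Maher measures the cost of normal play as $\mathrm P^{DO}$, which is $\Delta_2^p$ for the grounded semantics.

We now make "chances of winning" precise. A *history* $h$ is a sequence of legal moves, and $\mathcal H(h)$ is the set of hands containing everything that $O$ has played in $h$. An *honest strategy* $\sigma$ assigns a probability distribution on legal moves to each history at which $P$ can move. Its *guarantee* $g_\sigma(H)$ from $h$ is the least probability that $P$ wins, over all ways for $O$ to continue with the hand $H\in\mathcal H(h)$. Let

$$G(h)=\{g\in[0,1]^{\mathcal H(h)} : g\le g_\sigma \text{ for some honest strategy } \sigma\}.$$

Since moves are public, these sets satisfy two rules.

**(G1)** If $P$ is to move, $G(h)$ is the convex hull of the sets $G(hM)$ for legal $M$. It is $\{0\}$ if there is no legal move.

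**(G2)** If $O$ is to move, $g\in G(h)$ if and only if, for every legal $N\subseteq U$, the restriction of $g$ to $\mathcal H(hN)$ lies in $G(hN)$.

Hence $G(h)$ is a polytope that depends only on the pool and the player to move.

A *belief* at $h$ is a probability distribution $\mu$ on $\mathcal H(h)$. The *value* of a move $M$ under $\mu$ is $\max\{\mu\cdot g: g\in G(hM)\}$. A move is *optimal* under $\mu$ if no move has greater value. $M$ is *dominated* by $M'$ if $G(hM)\subseteq G(hM')$.

For a nonempty set $S$ of legal moves at $h$, let $G_S$ be the convex hull of the sets $G(hM')$ with $M'\in S$. An *explanation* of $M$ against $S$ is a vector in $G(hM)\setminus G_S$. It lists chances of winning, hand by hand, that $M$ secures and the moves in $S$ cannot.

The next lemma combines the usual duality between dominance and beliefs (Pearce, 1984) with the sequence form (Koller et al., 1994).

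**Lemma 3.** *$M$ has an explanation against $S$ if and only if some belief gives $M$ a greater value than every move in $S$. If there is an explanation, there is one of exponential length, and it can be checked in exponential time.*

*Proof.* Given such a belief, a vector attaining the value of $M$ is an explanation.

Conversely, let $g$ be an explanation, and choose $c$ with $c\cdot g>\max_{z\in G_S}c\cdot z$. Replace the negative entries of $c$ by zero. The left side does not decrease. The right side is unchanged, because $G_S$ is closed under setting coordinates to zero. Normalizing $c$ gives the belief.

For the second statement, take variables $\lambda_k$ and $y_{k,H}$ for each history $k$ extending $h$ and each $H\in\mathcal H(k)$. Impose $\lambda_h=1$, $0\le y_{k,H}\le\lambda_k$, and the following constraints.

- If $P$ is to move at $k$ and can do so, then $\lambda_k=\sum_R\lambda_{kR}$ and $y_{k,H}=\sum_R y_{kR,H}$, summing over her legal moves. If she cannot, then $y_{k,H}=0$.
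- If $O$ is to move at $k$, then $\lambda_{kN}=\lambda_k$ and $y_{k,H}\le y_{kN,H}$ for each legal $N$ and each $H\in\mathcal H(kN)$.

By induction from (G1) and (G2), the constraints at and below $k$ allow exactly the vectors $y_k\in\lambda_kG(k)$. Setting $\lambda_{hR}=0$ for $R\notin S$ presents $G_S$ as a projection of a bounded polytope. Its description has exponential size and coefficients $0,\pm1$. The same applies to $G(hM)=G_{\{M\}}$.

If $G(hM)\not\subseteq G_S$, some vertex of the polytope for $\{M\}$ projects outside $G_S$. This vertex has exponential length. Membership in each projection is decided by linear programming. ∎

Maher (2020) showed that minimal moves dominate the others. His argument, which postpones the unnecessary arguments, extends to guarantees.

**Lemma 4.** *If $M\subset M'$ are both legal for $P$ at $h$, then $M'$ is dominated by $M$.*

*Proof.* Let $g\in G(hM')$, let $N$ be legal at $hM$, and let $g'$ be the restriction of $g$ to $\mathcal H(hMN)$. By (G2) it suffices to show $g'\in G(hMN)$. Put $K=M'\setminus M$.

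Suppose that $N$ is legal at $hM'$, so that $g'\in G(hM'N)$. For each legal reply $R$ at $hM'N$, the reply $R\cup K$ at $hMN$ reaches the same pool. Hence $G(hM'N)\subseteq G(hMN)$.

Otherwise $K$ is legal at $hMN$. For each legal reply $N'$ to it, $N\cup N'$ is legal at $hM'$ and reaches the same pool. By (G2), $g'\in G(hMNK)\subseteq G(hMN)$. ∎

## 4 Standards and Audit

A *standard* specifies, for each game and each history at which $P$ can move, a nonempty set of *permitted* minimal moves. Thus every standard we consider is at least as strict as Maher's. A play is *compliant* if all of $P$'s moves are permitted.

A set of moves at $h$ is *adequate* if it contains an optimal move under every belief. A standard is *justified* if its permitted sets are always adequate. By Lemma 3, $S$ is adequate exactly when $G_S=G(h)$. Induction with (G1) and (G2) then shows that, under a justified standard, every honest strategy is matched against every hand by a compliant one. This is the sense in which a justified standard is harmless.

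By Lemma 4, permitting all minimal moves is justified. Without knowledge of the universe, one cannot in general do better.

**Theorem 5.** *Let $P$'s aim be acceptance under the grounded semantics. A justified standard that depends only on the history, the pool, $\mathcal A_P$ and the attacks among these arguments permits every minimal move.*

*Proof.* Let $M$ be minimal at $h$. If the pool contains no attacker of $a$, there is only one minimal move, namely $\{a\}$ or $\emptyset$, and it is permitted.

Otherwise, let the universe consist of the arguments that $O$ has played and one new argument $z$. Let $z$ attack every other argument except $a$. Let its attackers be $P$'s unplayed arguments outside $M$. Consider the belief that $O$ holds $z$.

After $M$, the argument $z$ would be unattacked and would reject every attacker of $a$. So $O$ has no legal move, and $P$ wins.

Any other legal move contains an attacker of $z$, since $M$ is minimal. When $O$ then plays $z$, every argument in the pool is attacked, and this stays true whatever $P$ adds. The grounded extension is empty, and $P$ loses. So $M$ is the only optimal move, and it must be permitted. ∎

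We now define the new standard. Start with $P$'s unplayed arguments and consider them in input order. Discard an argument whenever those remaining still contain a legal move. If $P$ can move at all, what is left is a minimal move $D(h)$, the *default*.

**Comply or Explain.** At $h$, the permitted moves are $D(h)$ and every minimal move that has an explanation against $\{D(h)\}$.

Equivalently, a minimal move other than the default is forbidden exactly when the default dominates it.

An explanation can be too long to read. However, a software agent can be copied, and the copies questioned separately. An *interrogation audit* for a standard is a probabilistic polynomial-time algorithm, with an oracle for $DO$, that is given a game and a play and questions two isolated respondents. If the play is compliant, some respondents are accepted with probability 1. If it is not, no respondents are accepted with probability above $1/3$. The oracle is already needed in Maher's audit, to confirm that the loser had no move.

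**Theorem 6.** *Comply or explain has the following properties.*

1. *It is justified.*
2. *Compliant play is possible in polynomial time with an oracle for $DO$.*
3. *Given a belief as a table of exponential size, an optimal permitted move and any explanation it needs can be found in exponential time.*
4. *It has an interrogation audit that asks no questions about default moves.*

*Proof.* Fix a belief. By Lemma 4 some minimal move $M$ is optimal. Either the default is also optimal, or a vector attaining the value of $M$ explains $M$. The linear programs of Lemma 3 find these values and vectors. This proves (1) and (3).

For (2), always play the default.

For (4), the auditor uses the oracle to compute the defaults, to check minimality, and to confirm that $P$ could not move if she lost. By Lemma 3, having an explanation is a property in NEXP. The auditor runs the verifier of Theorem 2 for this property on each move that differs from the default. ∎

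A justified standard has no effect on espionage. A spy knows $\mathcal A_O$, and her belief is concentrated on that hand. If she has a winning move, adequacy gives her a permitted winning move. So she has a compliant winning strategy exactly when she has a winning strategy, and deciding this remains PSPACE-complete (Maher, 2016; 2020).

## 5 Resistance to Collusion

Colluding players know both hands, and they need a loss for $P$ that meets the standard.

**The Winning Sequence Problem under a Standard**

**Instance** A game and a hand $\mathcal A_O\subseteq U$.

**Question** Is there a compliant play in which $O$, using $\mathcal A_O$, wins?

**Theorem 7.** *Under comply or explain, the Winning Sequence problem is NEXP-complete. This holds for the grounded and stable semantics and each of the seven aims, even on well-founded games.*

Table 1 compares the two standards.

| Standard | Normal play | Espionage | Collusion |
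|---|---|---|---|
| Minimality (Maher, 2020) | in $\Delta^p_2$ | PSPACE-complete | $\Sigma^p_2$-complete |
| Comply or explain (known universe) | in $\Delta^p_2$ | PSPACE-complete | NEXP-complete |

*Table 1: Complexity under the grounded semantics, with $P$ audited.*

Theorem 7 follows from a stronger statement.

**Theorem 8.** *Let $L\in\mathrm{NEXP}$. From $x$ of length $n\ge1$ one can construct, in polynomial time, a well-founded game and a hand $\mathcal A_O$ with the following properties.*

1. *$P$ has exactly two minimal opening moves, $\{\mathsf{safe}\}$ and $\{\mathsf{bold}\}$. The default is $\{\mathsf{safe}\}$.*
2. *With the hand $\mathcal A_O$, $O$ has no legal reply to $\{\mathsf{safe}\}$, and can beat every strategy that opens with $\{\mathsf{bold}\}$.*
3. *If $x\notin L$, then $\{\mathsf{bold}\}$ is dominated by $\{\mathsf{safe}\}$.*
4. *If $x\in L$, then under some belief $\{\mathsf{bold}\}$ has value 1 and $\{\mathsf{safe}\}$ has value at most $2^{1-n}$.*

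The idea is as follows. After $\mathsf{bold}$, $P$ must answer any question that $O$ chooses, so her strategy is a strategy for the provers of Theorem 2. After $\mathsf{safe}$, she chooses the questions, but must contradict a pair of answers that the verifier accepts.

If $x\notin L$, every prover strategy fails somewhere, and she can reuse it at that place after $\mathsf{safe}$. If $x\in L$, she may believe that $O$ holds a random sample of an encoding of a correct proof. Such a sample exposes almost any contradiction of the proof.

### 5.1 Scripts

We first show how a game can enforce a protocol. A *script* is a nonempty sequence of *steps*, owned alternately by $O$ and $P$, beginning with $O$. Each step has one or two *options*, which are fresh arguments of its owner. The owners publicly choose one option per step, in order. $O$ must choose from his hand $H$, and loses if he cannot.

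If the transcript $t$ is completed, $O$ wins exactly when a condition $W(t,H)$ holds. This condition is given by a Boolean circuit and is monotone in $H$. It depends on $H$ only through $H\cap Q$, where $Q$ is the set of arguments in $U$ that are not options of this script.

Honest strategies and guarantees in a script are defined as in a game. A player can announce a string one bit at a time, while the other player takes steps with a single option.

**Lemma 9.** *Given two scripts over $U$ with disjoint options, one can construct in polynomial time a well-founded game in which $P$ has exactly two minimal openings, both singletons, one for each script. The vectors that she can guarantee after an opening are exactly those that she can guarantee in its script. A hand with no option of that script has no legal reply to the opening.*

*Proof.* Give $P$ her options and two opening arguments. Define a Boolean function $\varphi$ of the set of played arguments by the first rule that applies.

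1. If the number of opening arguments played is not one, $\varphi=0$. The remaining rules refer to the script whose opening argument was played.
2. If two options of a step of $P$ are played, $\varphi=0$.
3. If two options of a step of $O$ are played, $\varphi=1$.
4. If some step is empty, $\varphi=1$ exactly when the first empty step is $O$'s.
5. Otherwise the options played form a transcript $t$. Then $\varphi=1$ exactly when $W(t,Y)$ fails, where $Y$ is the set of arguments played by $O$.

Compute $\varphi$ by a circuit of NOR gates. Put the gates in $\mathcal A_{Com}$, let each gate be attacked by its inputs, and make the output gate focal. The players' arguments are unattacked, so each is accepted once played. The game is well-founded, and $P$'s aim holds exactly when $\varphi=1$. The claims about openings and replies follow from rules 1 and 4.

Say that a player *follows* a script strategy if, on each turn, that player keeps filling the first empty step for as long as the step is their own, applying the strategy to the earlier steps. Against such a player, the other cannot legally play two options of one step. The other may fill steps early. But a step is always filled before any later choice of the follower is seen, so these choices still define a script strategy.

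Suppose that $P$ follows a script strategy, and plays arbitrarily once it fails to give a legal move. By rule 4, this happens only when the transcript is complete and $W(t,Y)$ holds. Then $W(t,H)$ holds by monotonicity. So she loses the game only when she loses the corresponding play of the script, and her guarantee in the game is at least her guarantee in the script.

Conversely, let $\sigma$ be an honest strategy in the game after the opening. Let $O$ follow a script strategy, and add $H\cap Q$ only when all steps are filled. Until then, what $P$ sees is determined by the options he chooses and by her own moves. Thus $\sigma$ induces a single honest script strategy $\sigma'$, independent of $H$ and of $O$'s strategy. (It continues arbitrarily if $\sigma$ has no legal move.) Whenever $O$ beats $\sigma'$ in the script, either $P$ is already unable to move, or adding $H\cap Q$ gives $\varphi=0$ permanently. Hence $g_\sigma\le g_{\sigma'}$. ∎

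### 5.2 The Construction

Take the verifier of Theorem 2 for $L$. Pad its answers with ignored bits so that $2^s>m2^n$ and $s=2\cdot3^j$ for some $j$. Identify answers with elements of the field $\mathbb F=GF(2^s)$, represented by the irreducible polynomial $Z^s+Z^{s/2}+1$. Regard questions as points of $\{0,1\}^m\subseteq\mathbb F^m$.

A *secret* is a triple $\omega=(\kappa,r,w)\in\{0,1\}^n\times\mathbb F^m\times\mathbb F$, written as a bit string. For each position $k$ of this string there are two *evidence* arguments, $e_{k,0}$ and $e_{k,1}$. A hand *certifies* $\omega$ if it contains $e_{k,\omega_k}$ for every $k$. It is *equivocal* if it contains both evidence arguments for some position. A hand that is not equivocal certifies at most one secret.

The universe $U$ consists of the evidence arguments and $O$'s options in the two scripts below. Both scripts end with a test that uses the familiar restriction of a polynomial to a line (Beaver and Feigenbaum, 1990).

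**Test of $(q,b)$.** $O$ announces $d\in\mathbb F^m$. $P$ announces the non-constant coefficients of a polynomial $p$ of degree at most $m$ with $p(0)=b$. $O$ announces $\theta\in\mathbb F$. A secret $(\kappa,r,w)$ *refutes* $P$ if $r=q+\theta d$ and $p(\theta)\ne w$.

**The bold script.** $O$ announces $q\in\{0,1\}^m$, $P$ announces $b\in\mathbb F$, and $(q,b)$ is tested. $O$ wins if his hand is equivocal or certifies a secret that refutes $P$.

**The safe script.**

1. $P$ announces $\rho$, which determines $q_1$ and $q_2$.
2. $O$ announces $b_1,b_2\in\mathbb F$.
3. $P$ announces $i\in\{1,2\}$ and a guess $\gamma\in\{0,1\}^n$.
4. $O$ announces $\kappa'\in\{0,1\}^n$.
5. $P$ announces $b\in\mathbb F$, and $(q_i,b)$ is tested.

To win the safe script, $O$ must hold all his options of the bold script. In addition, his hand must either be equivocal, or certify a secret $(\kappa,r,w)$ such that all of the following hold:

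- the verifier accepts $(b_1,b_2)$ on $\rho$;
- $\kappa'=\kappa$;
- the secret refutes $P$, or else $b=b_i$ and $\gamma\ne\kappa$.

Thus $P$ is expected to contradict $b_i$, unless she has guessed $\kappa$. This exception will let her reproduce a randomized strategy exactly.

Both winning conditions are monotone in the hand and computable in polynomial time. Apply Lemma 9, call the opening arguments $\mathsf{bold}$ and $\mathsf{safe}$, and list $\mathsf{bold}$ first in $\mathcal A_P$. Let $\mathcal A_O$ consist of all the evidence and all of $O$'s options in the bold script.

### 5.3 Correctness

*Proof of Theorem 8.* Property (1) follows from Lemma 9, since the default procedure discards $\mathsf{bold}$ first. For (2), $\mathcal A_O$ has no option of the safe script. It has all of $O$'s options of the bold script and is equivocal, so it always wins that script.

By Lemma 9, we may prove (3) and (4) in the scripts.

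*Property (3).* Let $x\notin L$, and let $\sigma$ be an honest strategy for the bold script. Let $\pi_q$ be the distribution of its answer to $q$. We claim that some $\rho$ satisfies

$$\min\{\pi_{q_1}(b_1),\,\pi_{q_2}(b_2)\}\le 2^{-n}\quad\text{for every pair }(b_1,b_2)\text{ accepted on }\rho. \tag{$*$}$$

Otherwise, draw $f(q)$ from $\pi_q$, independently for all $q$. Since $q_1\neq q_2$, for every $\rho$ the answers of $f$ are accepted with probability greater than $4^{-n}$. Some fixed $f$ is then accepted with probability greater than $4^{-n}$ over $\rho$, contrary to Theorem 2.

Define an honest strategy $\sigma'$ for the safe script as follows.

- Announce a $\rho$ satisfying $(*)$. If $O$'s pair is not accepted, continue arbitrarily.
- Otherwise announce an $i$ with $\beta:=\pi_{q_i}(b_i)\le2^{-n}$, and a uniformly random $\gamma$.
- If $\kappa'=\gamma$, answer $b=b_i$ with probability $2^n\beta$. In all remaining cases, draw $b$ from $\pi_{q_i}$ conditioned on $b\ne b_i$.
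- Play the test as $\sigma$ does after the announcements $q_i$ and $b$.

We show that $g_{\sigma'}(H)\ge g_\sigma(H)$ for every hand $H$. If $H$ lacks one of $O$'s bold options, then $g_{\sigma'}(H)=1$, so assume it has them all. If $H$ is equivocal, then $g_\sigma(H)=0$. If it is not equivocal and certifies no secret, then $g_{\sigma'}(H)=1$.

In the remaining case $H$ certifies exactly one secret $(\kappa,r,w)$. Let $c(q,b)$ be the least probability, over $O$'s ways of playing the test of $(q,b)$, that this secret does not refute $P$ when she plays as $\sigma$ does. Since $O$ can ask any question in the bold script,

$$g_\sigma(H)=\min_q\sum_b\pi_q(b)\,c(q,b).$$

In the safe script, $O$ loses unless he announces an accepted pair and $\kappa'=\kappa$, so we may assume that he does both. Then $\gamma=\kappa$ with probability $2^{-n}$. Hence $b=b_i$ with probability exactly $\beta$, and $b$ has distribution $\pi_{q_i}$. Moreover, $b=b_i$ occurs only when $\gamma=\kappa$. So $P$ loses only by refutation, and she wins with probability at least

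$$\sum_b\pi_{q_i}(b)\,c(q_i,b)\ \ge\ g_\sigma(H).$$

This proves (3).

*Property (4).* Let $x\in L$, and let $f$ be accepted for every $\rho$. Let $F:\mathbb F^m\to\mathbb F$ be the multilinear polynomial that agrees with $f$ on $\{0,1\}^m$. Consider the belief that $O$ holds all his options in both scripts, together with exactly the evidence for $(\kappa,r,F(r))$, where $\kappa$ and $r$ are uniform and independent.

In the bold script, $P$ answers $f(q)$ and announces $p(Z)=F(q+Zd)$. This polynomial has degree at most $m$ and satisfies $p(0)=f(q)$. She is never refuted, so $\{\mathsf{bold}\}$ has value 1.

In the safe script, let $O$ announce $b_1=f(q_1)$, $b_2=f(q_2)$ and $\kappa'=\kappa$. In the test he privately draws $\theta$ uniformly from $\mathbb F\setminus\{0\}$, announces $d=(r-q_i)/\theta$, and announces this $\theta$ at the end.

Fix any honest strategy of $P$. Her guess is independent of $\kappa$, so $\gamma=\kappa$ with probability $2^{-n}$. If $\gamma\neq\kappa$, she wins only if

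$$b\ne f(q_i)\quad\text{and}\quad p(\theta)=F(q_i+\theta d).$$

Everything announced before the test is independent of $r$. Hence $d$ is uniform for each value of $\theta$, and $\theta$ is still uniform given all that $P$ has seen when she chooses $p$. If $b\neq f(q_i)$, the polynomials $p(Z)$ and $F(q_i+Zd)$ differ at $0$, so they agree at no more than $m$ points. The displayed event therefore has probability at most $m/(2^s-1)\le2^{-n}$. Thus $\{\mathsf{safe}\}$ has value at most $2^{1-n}$. ∎

*Proof of Theorem 7.* For membership, guess the play and an explanation of each move that differs from the default, and check them using Lemma 3.

For hardness, use Theorem 8 with $n\ge2$. If $x\notin L$, the only permitted opening is $\{\mathsf{safe}\}$, and it wins at once. If $x\in L$, then $\{\mathsf{bold}\}$ is permitted, by Lemma 3. Let $P$ open with it and continue with any permitted moves. By property (2), $O$ can win. ∎

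In these games the difficulty lies in explaining the losing move, and the audit puts that burden on the colluders. Suppose that randomized polynomial-time colluders could lose and pass the audit of Theorem 6, with probability at least $2/3$, on every positive instance. Simulating their opening and its interrogation would decide $L$, and so NEXP would equal BPP.

## 6 Beyond Comply or Explain?

Comply or explain always permits the default, even when it is a poor move. One might want a stricter standard, perhaps even at some cost to honest players.

Call a justified standard *maximal* if no permitted move, at any history, can be forbidden while keeping the standard justified. Maximal standards exist, because each history has finitely many moves.

For a fixed $\delta>0$, call a standard *$\delta$-tolerable* if, whenever a belief gives some move value 1, it gives some permitted move value at least $\delta$. This is a very weak requirement. It allows a standard to turn a certain win into a one percent chance.

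**Theorem 10.** *The Winning Sequence problem is NEXP-hard under every maximal justified standard. It is also NEXP-hard under every $\delta$-tolerable standard that is at least as strict as comply or explain.*

*Proof.* Use Theorem 8, ignoring finitely many short inputs. If $x\in L$, property (4) forces either kind of standard to permit $\{\mathsf{bold}\}$, so $O$ can win a compliant play.

Let $x\notin L$. A standard of the second kind forbids $\{\mathsf{bold}\}$, because comply or explain does. A maximal standard permits $\{\mathsf{safe}\}$, which is the only optimal minimal move under the belief concentrated on $\mathcal A_O$. That move alone is adequate, by property (3) and Lemma 4, so a maximal standard also forbids $\{\mathsf{bold}\}$. In both cases $P$ wins every compliant play. ∎

Maher (2020) argues that some collusion escapes every justified standard. The move $C_2$ in Example 1 is an instance. We can now determine how hard it is to recognize the cases in which a standard helps.

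**The Prevention Problem**

**Instance** A game and a hand $\mathcal A_O\subseteq U$.

**Question** Is there a justified standard under which $P$ wins every compliant play against $\mathcal A_O$?

**Theorem 11.** *The Prevention problem is coNEXP-complete.*

*Proof.* Consider the games of Theorem 8 with $n\ge2$. If $x\notin L$, comply or explain makes $P$ win. If $x\in L$, every justified standard permits $\{\mathsf{bold}\}$, and she can lose. This proves hardness.

For membership, define *exposed* histories by backward induction.

- A history with $O$ to move is exposed if some legal move from $\mathcal A_O$ leads to an exposed history.
- A history with $P$ to move is exposed if the set of her minimal moves leading to unexposed histories is empty or inadequate.

At an exposed history where $P$ can move, every justified standard permits a move to an exposed history. So if the empty history is exposed, every justified standard allows a play that $O$ wins.

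If the empty history is not exposed, define a standard as follows. At unexposed histories permit just the minimal moves to unexposed histories, and elsewhere permit all minimal moves. This standard is justified, and $P$ wins every compliant play.

To verify that the empty history is exposed, guess a set $T$ of histories containing it. At each member with $O$ to move, check that he has a move into $T$. At each member with $P$ to move, let $S$ be the set of her minimal moves that leave $T$. Check that $S$ is empty, or guess and check an explanation of some move against $S$.

Subsets of inadequate sets are inadequate, so by backward induction these checks imply that every member of $T$ is exposed. The set of all exposed histories passes them. By Lemma 3 they take nondeterministic exponential time. ∎

Finally, an interrogation audit cannot yield more resistance than Theorem 7 provides. Nor can explanations be replaced by an efficiently checkable rule, such as a syntactic ban on self-inflicted injury.

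**Theorem 12.**

1. *Under any standard that has an interrogation audit, the Winning Sequence problem is in NEXP.*
2. *Suppose that a $\delta$-tolerable standard has permitted moves recognizable in NP. Then on infinitely many instances it permits an opening that loses against $\mathcal A_O$, although that opening is dominated by one that wins at once.*

*Proof.* (1) Guess the play and the two respondents' answers to every possible sequence of questions. These tables have exponential size, and deterministic respondents suffice by averaging. Check that $O$ wins. Then compute the probability of acceptance by enumerating the auditor's random strings, answering its oracle calls in exponential time.

(2) Apply Theorem 8 to some $L\in\mathrm{NEXP}\setminus\mathrm{NP}$. The set of inputs for which $\{\mathsf{bold}\}$ is permitted is in NP. By property (4), it contains all sufficiently long members of $L$. Since $L\notin\mathrm{NP}$, it also contains infinitely many non-members. Properties (2) and (3) apply to these. ∎

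## 7 Conclusion

Whether minimality can be strengthened depends on what is known about the opponent. For a proponent seeking grounded acceptance, it cannot be when nothing is known. With a known universe, asking her to explain departures from a default raises the complexity of collusion to NEXP, the limit for interrogation audits. The cost of default play and the resistance to espionage are unchanged.

Two qualifications apply. As in earlier work, resistance is a worst-case notion. Also, a justified standard preserves a player's chances but not necessarily her running time: an honest agent who leaves the default on heuristic grounds may be unable to afford the explanation. It is open how much resistance can be obtained from standards that are harmless to agents with bounded resources.

## References

L. Babai, L. Fortnow and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1, 1991.

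J. Bartholdi, C. Tovey and M. Trick. The computational difficulty of manipulating an election. *Social Choice and Welfare* 6, 1989.

D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.

P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.

U. Feige and L. Lovász. Two-prover one-round proof systems: their power and their problems. *STOC*, 1992.

I. Frank and D. Basin. Search in games with incomplete information: a case study using Bridge card play. *Artificial Intelligence* 100, 1998.

S. Ganzfried. Dominated actions in imperfect-information games. arXiv:2504.09716, 2025.

G. Governatori, F. Olivieri, S. Scannapieco, A. Rotolo and M. Cristani. Strategic argumentation is NP-complete. *ECAI*, 2014.

G. Governatori, M. J. Maher and F. Olivieri. Strategic argumentation. In *Handbook of Formal Argumentation*, volume 2, 2021.

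D. Koller, N. Megiddo and B. von Stengel. Fast algorithms for finding randomized strategies in game trees. *STOC*, 1994.

J. Li, B. Zanuttini and V. Ventos. Combinatorial games with incomplete information. *IJCAI*, 2024.

M. J. Maher. Resistance to corruption of strategic argumentation. *AAAI*, 2016.

M. J. Maher. Corruption and audit in strategic argumentation. arXiv:2008.13115, 2020.

D. Pearce. Rationalizable strategic behavior and the problem of perfection. *Econometrica* 52, 1984.

I. Rahwan, K. Larson and F. Tohmé. A characterisation of strategy-proofness for grounded argumentation semantics. *IJCAI*, 2009.

T. Rienstra, M. Thimm and N. Oren. Opponent models with uncertainty for strategic argumentation. *IJCAI*, 2013.
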